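# Online Submodular Set Cover When Only the Cover Time Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular set cover, a learner repeatedly orders $n$ items and pays the number of items needed to bring a monotone submodular function up to 1. Guillory and Bilmes showed that a learner who sees the value of every prefix can approach the best fixed order within a factor $O(1+\ln 1/\epsilon)$, where $\epsilon$ is the smallest non-zero gain. We ask what is possible for a learner who sees only its loss. The answer depends on $g$, the ratio of the largest to the smallest non-zero gain, rounded up. Up to polylogarithmic factors, the best factor attainable in polynomially many rounds is $n^{(g-1)/(g+1)}$. When all non-zero gains are equal, the loss alone suffices for a factor $O(1+\ln 1/\epsilon)$. When they may differ, even by one percent, a factor of nearly $n^{1/3}$ is unavoidable. The lower bound is information theoretic and holds for additive functions.

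## 1 Problem

A system that presents ordered lists often learns only how far down the list each user went. A search engine may record where reading stopped but not which earlier results helped. A clinic may record how many tests preceded a diagnosis but not what each test ruled out. We study how well such a system can learn to rank.

We use the model of Guillory and Bilmes [1]. Let $V$ be a ground set of $n\ge2$ items. An *objective* is a monotone submodular function $F$ on $V$ with $F(\emptyset)=0$ and $F(V)\ge1$. A set $X$ is a *cover* if $F(X)\ge 1$. The cover time $\ell(F,S)$ of a permutation $S$ is the length of its shortest prefix that is a cover. An adversary fixes $F^1,\dots,F^T$ in advance, and on round $t$ the learner plays $S^t$ and pays $\ell(F^t,S^t)$. With $S^*$ the best fixed permutation, the $\alpha$-regret is

$$R_\alpha=\sum_t\ell(F^t,S^t)-\alpha\sum_t\ell(F^t,S^*).$$

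Allowing repeated items would change nothing. Deleting repeats and appending the missing items does not raise the loss, and the new loss determines the old one.

The bandit learner of [1] is shown the value of $F^t$ on every prefix of $S^t$. We consider *loss-only feedback*, in which the learner is shown just the number $\ell(F^t,S^t)$. Partial progress, which is what submodularity constrains, is then invisible.

A *gain* of $F$ is a number $F(X+v)-F(X)$. Let $\epsilon_F$ be the smallest non-zero gain, and let $\mu_F$ be the largest gain, capped at 1. We call $\lceil\mu_F/\epsilon_F\rceil$ the *spread* of $F$. We assume that every objective has $\epsilon_F\ge\epsilon$ and spread at most $g$, for a known $\epsilon\in(0,1]$ and a known positive integer $g\le\lceil1/\epsilon\rceil$. Taking $g=\lceil1/\epsilon\rceil$ imposes no restriction beyond that of [1]. Throughout we write

$$q=\min(n,\lceil1/\epsilon\rceil),\qquad N=n^{1/(g+1)},\qquad \rho=N^{g-1}=n^{(g-1)/(g+1)}.$$

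We prove two results for loss-only feedback.

- There is a learner with $\alpha=O(g^4(g+\ln q)\rho)$ and expected $\alpha$-regret $O(g^{3/2}n^3\ln^3 n\,\sqrt T)$ (Theorem 2).
- For $g\ge2$ and $1\le\alpha\le\rho/(100g^2\lceil\ln nT\rceil^6)$, every learner can be forced to have expected $\alpha$-regret at least $T$ (Theorem 3).

These results separate the two motivating applications of [1]. The click objective, the fraction of a user's clicks collected so far, has spread 1. For it, the position of the last click is enough to obtain a logarithmic factor. In diagnosis, one test may eliminate more candidates than another. There the factor is about $n^{1/3}$ even with only three candidate diseases (Section 5.2).

## 2 Background and Related Work

Azar and Gamzu [2] gave a $4(\ln(1/\epsilon)+2)$-approximation for the offline problem. Their greedy rule divides each gain by the residual $1-F(X)$. Guillory and Bilmes [1] showed that this rule tolerates additive errors, and obtained the same factor online with regret $\mathrm{poly}(n)\sqrt T$. We follow their plan of proving a robust offline statement and then supplying low regret subroutines. Their rule itself is unavailable to us, since we see neither gains nor residuals.

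Streeter and Golovin [3] treat online min-sum submodular cover, which includes our problem for binary valued objectives. In that case the cover time determines the value of every prefix, so the two kinds of feedback coincide. For general objectives, Exp3 [4] over all $n!$ permutations uses only the loss and has $\alpha=1$, but its regret bound is exponential in $n$. General conversions of offline algorithms into bandit algorithms [5, 6] need the quantities used by the offline algorithm to be estimable from observed payoffs, which fails here.

Fotakis et al. [7] study objectives that ask for a given number of items from a set, under full information. Gergatsouli and Tzamos [8] obtain a factor $O(\log r)$ for finding a basis of a rank $r$ matroid. Their bandit learner sees the contents of every item it examines, and it explores by examining all items. Our case $g=1$ gives a factor of the same order for cover time using one number per round. We know of no earlier bounds for loss-only feedback with non-binary objectives beyond the generic ones above.

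Several of our tools have precedents. Blocks of doubling length are standard in ranking problems [9]. Lemma 1 is in the spirit of sample compression bounds [10]. The exponent comes from balancing two strategies, as in the $n^{1/3}$-approximation for densest subgraph [11]. The lower bound hides a random set, as in [12], and uses duality with low degree polynomials, as in approximate inclusion-exclusion [13].

## 3 Offline Analysis

Let $\mathcal A$ be the family of non-empty subsets of $V$ with at most $g$ items, and let $u$ be the uniform distribution on singletons. For a distribution $x$ on $\mathcal A$, define $\tilde x$ as follows: draw $A\sim x$, list its items in a fixed order, and keep a uniformly random non-empty prefix. Set

$$L=\lceil\log_2(n\ln 8q)\rceil,\qquad \eta=\rho/n,\qquad \Lambda=2\ln(2^{g+5}q),\qquad\beta=96g^3\Lambda\rho .$$

---
**Algorithm 1** Block Sampling

**Input:** Distributions $x_1,\dots,x_L$ on $\mathcal A$

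1. Let $y_{L+1}=u$, and let $y_j=(\tilde x_j+u+y_{j+1})/3$ for $j=L,\dots,1$.
2. Put each item in $C_0$ independently with probability $\eta$.
3. For $j=1,\dots,L+1$, let $C_j$ be the union of $C_{j-1}$ and $2^j$ independent draws from $y_j$.
4. Output the items in order of first appearance, followed by any remaining items.

---

A short block may cover almost nothing and so receive no signal of its own. Mixing $y_{j+1}$ into $y_j$ lets it start from what the longer blocks have learned.

Fix an objective $F$. Say that $A$ *completes* $X$ if $X$ is not a cover and $X\cup A$ is. Let $Z_{j,s}$ be the union of $C_j$ and $s$ further independent draws from $y_j$. Define

$$U_j=\Pr[C_j\text{ is not a cover}],\qquad a_j(A)=\sum_{s=0}^{(g+6)2^j-1}\Pr[A\text{ completes }Z_{j,s}].$$

The rewards $a_j$ depend only on which sets are covers. We will show that Algorithm 1 does well if each $x_j$ approximately maximizes its total reward.

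The values of $F$ appear only in the analysis. Define the *deficiency* $D(X)=\lceil\max(1-F(X),0)/\epsilon_F\rceil$. Call a set $A$ *useful at* $X$ if $F(X)<1$ and $F(X\cup A)>F(X)$. We use three facts.

- **(a)** A set useful at $X$ is useful at every subset of $X$. A useful set contains an item that is useful by itself.
- **(b)** Adding a useful set lowers $D$ by at least 1, and adding any other set leaves $D$ unchanged. Adding one item lowers $D$ by at most $g$.
- **(c)** If $X\cup K$ is a cover, then $X\cup A$ is a cover for some $A\subseteq K$ with $|A|\le D(X)$.

Fact (a) follows from monotonicity and submodularity, and (b) from the definitions. For (c), add useful items of $K$ one at a time. In particular, every cover contains a cover of size at most $q$.

For the next two lemmas, fix a cover $B$ with $|B|\le q$, a distribution $y$ on $\mathcal A$, and an integer $m\ge1$. Let $\pi(X)$ be the probability that a draw from $y$ is useful at $X$. Call $X$ *typical* if

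$$\pi\big(X\cup(B\setminus J)\big)\le\Lambda|J|/m\quad\text{for every non-empty }J\subseteq B .$$

By (a), supersets of typical sets are typical. Informally, at a typical set a random draw can be likely to help only if many items of $B$ help.

**Lemma 1.** *The union of any fixed set $X_0$ and $m$ independent draws from $y$ is typical with probability at least $15/16$.*

*Proof.* Fix $J$. Let $Y_s$ be the union of $X_0$, $B\setminus J$ and the first $s$ draws. Let $I_s$ indicate that draw $s$ is useful at $Y_{s-1}$. Since $Y_0\cup J$ is a cover, (b) gives $\sum_sI_s\le D(Y_0)\le g|J|$.

Given the earlier draws, $2^{-I_s}$ has mean $1-\pi(Y_{s-1})/2\le e^{-\pi(Y_{s-1})/2}$. Hence

$$\mathbb E\prod_{s=1}^m2^{-I_s}e^{\pi(Y_{s-1})/2}\le1 .$$

By (a), $\pi(Y_{s-1})\ge\pi(Y_m)$, so $\mathbb E\,e^{m\pi(Y_m)/2}\le2^{g|J|}$. Therefore

$$\Pr[\pi(Y_m)>\Lambda|J|/m]\le(2^ge^{-\Lambda/2})^{|J|}=(32q)^{-|J|}.$$

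There are at most $q^i$ sets $J$ of size $i$, and $\sum_{i\ge1}32^{-i}<1/16$. $\square$

The next lemma shows that if random draws often complete a typical set, then small subsets of $B$ collect substantial reward.

**Lemma 2.** *Let $y=y_j$ for some $j\le L$, and let $Z_0$ be a typical set that is not a cover. Let $Z_s$ be the union of $Z_0$ and the first $s$ of a sequence of independent draws from $y$. Put*

$$a(A)=\sum_{s=0}^{(g+6)m-1}\Pr[A\text{ completes }Z_s],\qquad\theta=\max(1,6n\Lambda/m).$$

*Then*

$$\Pr[Z_{6m}\text{ is a cover}]\le\frac{2g^2\Lambda}{m}\min\Big\{\sum_{A\in\mathcal A,\,A\subseteq B}a(A),\ \ \theta^{g-1}\sum_{v\in B}a(\{v\})\Big\}.$$

*Proof.* For $0\le r\le g$, let $e_r$ be the probability that $1\le D(Z_s)\le r$ for some $s\le(6+g-r)m$. Thus $e_0=0$.

*Reaching small deficiency.* We first show that

$$\Pr[Z_{6m}\text{ is a cover}]\le g\,e_g. \tag{1}$$

This is clear if $D(Z_0)\le g$. Otherwise consider any $X$ with $D(X)>g$. A draw from $y$ is a uniformly random non-empty prefix of a random list of at most $g$ items. If some prefix of the list brings the deficiency to $g$ or less, then by (b) the shortest such prefix leaves it at least 1. So for $A\sim y$,

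$$\Pr[D(X\cup A)\le g]\le g\Pr[1\le D(X\cup A)\le g].$$

Summing over the time at which the deficiency first becomes at most $g$ gives (1).

*Waiting at small deficiency.* Fix $r\ge1$, and let $\sigma$ be the first $s\le(6+g-r)m$ with $1\le D(Z_s)\le r$. We will designate certain draws as *exits*: either those that complete the current set, or those that are useful at it. Let $\chi(X)$ be the probability of an exit from $X$.

Let $W$ consist of the times $s\in[\sigma,\sigma+m-1]$ such that none of the draws $\sigma+1,\dots,s$ is an exit. If $\sigma$ does not exist, let $W$ be empty. Every $s\in W$ satisfies $s<(g+6)m$ and $1\le D(Z_s)\le r$, and $Z_s$ is typical.

Whether $s\in W$ is determined by the first $s$ draws. So $\mathbb E\sum_{s\in W}\chi(Z_s)$ is the probability that $\sigma$ exists and an exit follows within $m$ draws. If $\sigma$ exists and no such exit follows, then $|W|=m$. Hence

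$$e_r\le\mathbb E\sum_{s\in W}\big(1/m+\chi(Z_s)\big). \tag{2}$$

*The first bound.* Take $r=g$, and let the exits be the completing draws. For $X=Z_s$ with $s\in W$, let $\nu$ be the number of sets $A\in\mathcal A$ with $A\subseteq B$ that complete $X$, and let $J$ be their union. By (c), $\nu\ge1$ and $X\cup(B\setminus J)$ is not a cover. Every set completing $X$ is therefore useful at $X\cup(B\setminus J)$.

Typicality gives $\chi(X)\le\Lambda|J|/m\le g\Lambda\nu/m$, so $1/m+\chi(X)\le2g\Lambda\nu/m$. By (2),

$$e_g\le\frac{2g\Lambda}{m}\sum_{A\in\mathcal A,\,A\subseteq B}a(A).$$

*The second bound.* Take any $r\ge1$, and let the exits be the useful draws. For $X=Z_s$ with $s\in W$, let $J$ be the set of items of $B$ that are useful at $X$. By (a), $J$ is non-empty and $F(X\cup(B\setminus J))=F(X)$. By monotonicity, every set useful at $X$ is then useful at $X\cup(B\setminus J)$. Thus $1/m+\chi(X)\le2\Lambda|J|/m$.

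Each item of $J$ either completes $X$ or moves the deficiency into $[1,r-1]$. Items of the first kind contribute at most $\sum_{v\in B}a(\{v\})$ to $\mathbb E\sum_{s\in W}|J|$.

An item of the second kind is the next draw, as a singleton, with probability at least $1/(3n)$. Such a draw ends $W$, so it happens at most once. It also causes the event that defines $e_{r-1}$. These items therefore contribute at most $3ne_{r-1}$. By (2),

$$e_r\le\frac{2\Lambda}{m}\sum_{v\in B}a(\{v\})+\theta e_{r-1}.$$

Iterating from $e_0=0$ gives $e_g\le\frac{2g\Lambda}{m}\theta^{g-1}\sum_{v\in B}a(\{v\})$. Both bounds now follow from (1). $\square$

We can now prove the main result of this section. Write $\langle x,a\rangle=\sum_Ax(A)a(A)$.

**Theorem 1.** *For each $t$, let $x_1^t,\dots,x_L^t$ be possibly random distributions on $\mathcal A$. Let $a_j^t$ be the rewards they define for $F^t$, and let $S^t$ be drawn from them by Algorithm 1. Suppose that numbers $R_j\ge0$ satisfy*

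$$\mathbb E\sum_ta_j^t(A)\le\mathbb E\sum_t\langle x_j^t,a_j^t\rangle+R_j\quad\text{for all }j\le L\text{ and }A\in\mathcal A. \tag{3}$$

*Then $\mathbb E\sum_t\ell(F^t,S^t)\le33g\beta\sum_t\ell(F^t,S^*)+\sum_j2^jR_j$.*

*Proof.* For $1\le j\le L$, let $K_j$ consist of the first $k_j=\min(n,\lfloor2^j/\beta\rfloor)$ items of $S^*$, and let $\theta_j=\max(1,6n\Lambda/2^j)$. Define weights $c_j$ on $\mathcal A$ as follows, with all unlisted weights zero.

- If $k_j\le\theta_j$, each $A\in\mathcal A$ contained in $K_j$ has weight $4g^2\Lambda/2^j$.
- Otherwise each singleton in $K_j$ has weight $4g^2\Lambda\theta_j^{g-1}/2^j$.

If $k_j>N$, then $2^j>\beta N\ge96\Lambda N^g$, and so $\theta_j\le N$. Thus $\min(k_j,\theta_j)\le N$ in all cases. At most $k_j^g$ members of $\mathcal A$ lie in $K_j$, so

$$\sum_Ac_j(A)\le4g^2\Lambda\,\frac{k_j}{2^j}\min(k_j,\theta_j)^{g-1}\le\frac{4g^2\Lambda\rho}{\beta}=\frac1{24g}. \tag{4}$$

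Fix a round and its distributions, and omit $t$. We claim that

$$U_j\le U_{j+1}+\tfrac1{16}U_{j-1}+\langle c_j,a_j\rangle+I\big(\ell(F,S^*)>k_j\big), \tag{5}$$

where $I$ is the indicator function. We may assume the indicator is zero, so that $K_j$ contains a cover $B$ with $|B|\le q$. We use the lemmas with $y=y_j$ and $m=2^j$.

The difference $U_j-U_{j+1}$ is the probability that $C_{j+1}$ is a cover and $C_j$ is not. By Lemma 1 applied conditionally on $C_{j-1}$, outcomes in which $C_j$ is not typical contribute at most $U_{j-1}/16$.

Now condition on a typical $C_j$ that is not a cover. Among $6m$ draws from $y_j$, the number taken from the component $y_{j+1}$ is binomial with mean $2m$. An integer mean of a binomial is also its median [14], so this number is at least $2m=2^{j+1}$ with probability at least $1/2$. Hence

$$\Pr[C_{j+1}\text{ is a cover}\mid C_j]\le2\Pr[Z_{j,6m}\text{ is a cover}\mid C_j].$$

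Applying Lemma 2 and averaging over $C_j$ shows that these outcomes contribute at most $\langle c_j,a_j\rangle$. This proves (5).

Next, $\langle y_j,a_j\rangle$ is the probability that $C_j$ is not a cover and $(g+6)2^j$ further draws complete it. This is at most $U_j$. Since $x_j\le3gy_j$ pointwise, $\langle x_j,a_j\rangle\le3gU_j$.

Let $\bar U_j=\mathbb E\sum_tU_j^t$ and $o_j=|\{t:\ell(F^t,S^*)>k_j\}|$. Summing (5) over rounds and using (3) and (4) gives

$$\bar U_j\le\bar U_{j+1}+\tfrac1{16}\bar U_{j-1}+\tfrac18\bar U_j+\frac{R_j}{24g}+o_j. \tag{6}$$

Let $\Sigma=\sum_{j=0}^L2^j\bar U_j$ and $\mathrm{OPT}=\sum_t\ell(F^t,S^*)\ge T$. The last block misses some item of a fixed cover of size at most $q$ with probability at most $qe^{-2^{L+1}/n}\le1/8$. So $\bar U_{L+1}\le\bar U_L/8$, and

$$\sum_{j=1}^L2^j\bar U_{j+1}\le\Sigma/2+\Sigma/8 .$$

Also, $\ell(F^t,S^*)>k_j$ implies $2^j<\beta\ell(F^t,S^*)$, so $\sum_j2^jo_j\le2\beta\,\mathrm{OPT}$. Multiplying (6) by $2^j$, summing over $j=1,\dots,L$, and using $\bar U_0\le T$, we obtain

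$$\Sigma\le T+\tfrac78\Sigma+\frac1{24g}\sum_j2^jR_j+2\beta\,\mathrm{OPT}. \tag{7}$$

Finally, block $j+1$ adds at most $g2^{j+1}$ items, and $2^L\ge n$. So in each round

$$\ell(F,S)\le|C_0|+2g\sum_{j=0}^L2^jI(C_j\text{ is not a cover}).$$

The expected total loss is thus at most $\rho T+2g\Sigma$. By (7), this is at most $(\rho+16g+32g\beta)\mathrm{OPT}+\sum_j2^jR_j$. The theorem follows because $\rho+16g\le g\beta$. $\square$

## 4 Online Analysis

It remains to achieve (3) from losses alone. We run one copy of exponential weights for each block. There can be about $n^g$ actions, too many to try individually. However, each action already lies inside $C_0$ with probability at least $\eta^g\ge n^{-2}$, so one probe gives an estimate for all of them.

---
**Algorithm 2** Online Block Sampling

**Input:** Integer $T$

Let $\xi=\sqrt{2\ln|\mathcal A|/(Ln^2T)}$. On each round $t$:

1. Let $x_j^t(A)\propto\exp\big(-\xi\sum_{t'<t}f_j^{t'}(A)\big)$ for each $j$.
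2. With probability $1-\eta$, play the output of Algorithm 1.
3. Otherwise *probe*. Choose $j\in\{1,\dots,L\}$ and then $s\in\{0,\dots,(g+6)2^j-1\}$ uniformly. Sample $C_0,\dots,C_j$ and $Z_{j,s}$. Play a permutation that begins with the items of $Z_{j,s}$, observe its loss $\ell$, and set
$$f_j^t(A)=L\,\eta^{-1-|A|}\,I(A\subseteq C_0)\,I(\ell>|Z_{j,s}|).$$

All values $f_j^t(A)$ not set in step 3 are zero.

---

**Theorem 2.** *Algorithm 2 uses loss-only feedback. For $\alpha=34g\beta=O\big(g^4(g+\ln q)\,n^{(g-1)/(g+1)}\big)$, it has $\mathbb E[R_\alpha]=O(g^{3/2}n^3\ln^3n\,\sqrt T)$.*

*Proof.* In a probe, $\ell>|Z_{j,s}|$ exactly when $Z_{j,s}$ is not a cover. Conditioned on $A\subseteq C_0$, the set $Z_{j,s}$ has the unconditional law of $Z_{j,s}\cup A$. Write $h_j=(g+6)2^j$. Given the past, we have

$$\mathbb E f_j^t(A)=\frac1{h_j}\sum_{s<h_j}\Pr[Z_{j,s}\cup A\text{ is not a cover}]
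=\frac1{h_j}\Big(\sum_{s<h_j}\Pr[Z_{j,s}\text{ is not a cover}]-a_j^t(A)\Big).$$

The last sum does not depend on $A$. The mean is at most 1, and $0\le f_j^t(A)\le L\eta^{-(g+1)}=Ln^2$. So the second moment is at most $Ln^2$.

For non-negative losses, exponential weights satisfies the following for every $A$ (see the proof of Theorem 3.1 in [15]):

$$\sum_t\langle x_j^t,f_j^t\rangle-\sum_tf_j^t(A)\le\frac{\ln|\mathcal A|}{\xi}+\frac\xi2\sum_t\langle x_j^t,(f_j^t)^2\rangle .$$

Taking expectations gives (3) with $R_j=h_jn\sqrt{2LT\ln|\mathcal A|}$. Since $2^L\le2n\ln8n$ and $|\mathcal A|\le n^g$,

$$\sum_j2^jR_j=O(g^{3/2}n^3\ln^3n\,\sqrt T).$$

Theorem 1 bounds the expected loss of the rounds without probes. Probes cost at most $\eta nT=\rho T\le g\beta\,\mathrm{OPT}$ in expectation. $\square$

We note some special cases and consequences.

**Equal Gains** For $g=1$ we have $\rho=1$, so $\alpha=O(1+\ln 1/\epsilon)$. This matches the factor of [1] up to a constant, although our constant is much larger. The case includes click counts and all normalized matroid rank functions. The matroid and its rank may change from round to round.

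**Arbitrary Gains** If $g\ge\ln n$, then $n\le e^2\rho$, and any permutation is within a factor $e^2\rho$ of optimal. Hence for every $g$, a factor $O(\rho\ln^5n)$ is attainable with regret $\tilde O(n^3\sqrt T)$. If only $\epsilon$ is known and $1/\epsilon$ is an integer, then $\rho=n^{(1-\epsilon)/(1+\epsilon)}$.

**One-Bit Feedback** Algorithm 2 uses even less than the loss. It only asks whether one prefix, chosen before the round, was a cover.

**Running Time** A round takes time $n^{g+O(1)}$, which is polynomial for each fixed spread. The exponent of $n$ in the regret does not depend on $g$.

## 5 Lower Bounds

### 5.1 Additive Objectives

We construct a distribution of objectives with a hidden set $O$ that is usually a cover. At the same time, a set with at most $d$ items of $O$ will be exactly as likely to be a cover as a set of the same size that avoids $O$.

Usually $g$ marked items of $O$ will be needed for coverage. This synergy would be detectable by itself. We cancel it by mixing in rare objectives that need only one or two marked items. Let $b_{r,\lambda}(i)=\Pr[\mathrm{Bin}(i,\lambda)\ge r]$.

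**Lemma 3.** *Let $g\ge2$ and $d\ge1$ be integers, let $\lambda_*>0$, and suppose $2(2d^2\lambda_*)^g\le p\le1/(12d^2)$. Put $w=12d^2p$. There is a distribution $\mathcal M$ on pairs $(r,\lambda)\in\{1,2\}\times[0,1]$ such that*

$$(1-w)\,b_{g,\lambda_*}(i)+w\,\mathbb E_{\mathcal M}\,b_{r,\lambda}(i)=1-(1-p)^i\quad\text{for }i=0,\dots,d .$$

*Proof.* Regard each $b_{r,\lambda}$ as a vector indexed by $0,\dots,d$. Let $\mathcal K$ be the convex hull of these vectors for $r\in\{1,2\}$. It is compact and contains 0. We must show that $(b_{1,p}-(1-w)b_{g,\lambda_*})/w\in\mathcal K$. By separation, it suffices to prove for every vector $c$ that

$$c\cdot b_{1,p}-(1-w)\,c\cdot b_{g,\lambda_*}\ge-wM,\quad\text{where }M=-\min_{b\in\mathcal K}c\cdot b\ge0. \tag{8}$$

The function $\phi(\lambda)=\sum_ic_i(1-(1-\lambda)^i)$ is a polynomial of degree at most $d$ that vanishes at 0. Write $\phi(\lambda)=\lambda\psi(\lambda)$, and let $H=\max_{[0,1]}|\psi|$. Checking one coordinate at a time gives

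$$c\cdot b_{1,\lambda}=\lambda\psi(\lambda),\qquad c\cdot b_{2,\lambda}=\phi(\lambda)-\lambda\phi'(\lambda)=-\lambda^2\psi'(\lambda),$$

$$c\cdot b_{g,\lambda}=\frac{(-1)^{g-1}}{(g-1)!}\int_0^\lambda z^{g-1}\phi^{(g)}(z)\,dz .$$

In particular, $\psi(\lambda)\ge-M/\lambda$ and $\psi'(\lambda)\le M/\lambda^2$ on $(0,1]$.

Markov's inequality for polynomials [16] states that $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$ whenever $\deg f\le d$. Applying it $g$ times to $\phi$ gives

$$|c\cdot b_{g,\lambda_*}|\le(2d^2\lambda_*)^gH\le pH/2. \tag{9}$$

Applying it to $\psi$ shows that $\psi$ varies by at most $H/2$ on $[0,\lambda_0]$, where $\lambda_0=1/(4d^2)\ge p$. We claim that

$$\psi(p)\ge H/2-3M/\lambda_0. \tag{10}$$

Choose $z\in[0,1]$ with $|\psi(z)|=H$. There are two cases.

- Suppose $\psi(z)=-H$. Then $\psi(\max(z,\lambda_0))\le-H/2$, so $H/2\le M/\lambda_0$. Now (10) follows from $\psi(p)\ge-H$.
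- Suppose $\psi(z)=H$. Integrating the bound on $\psi'$ gives $\psi(\min(z,\lambda_0))\ge H-M/\lambda_0$. Hence $\psi(p)\ge H/2-M/\lambda_0$.

By (9) and (10), the left side of (8) is at least $-3pM/\lambda_0=-wM$. $\square$

**Theorem 3.** *Let $2\le g\le\lceil1/\epsilon\rceil$ and $d=\lceil\ln nT\rceil$, and suppose*

$$1\le\alpha\le\frac{n^{(g-1)/(g+1)}}{100g^2d^6}.$$

*For every randomized learner with loss-only feedback, there is a sequence of additive objectives, with non-zero gains at least $\epsilon$ and spread at most $g$, on which $\mathbb E[R_\alpha]\ge T$.*

*Proof.* Set

$$\lambda_*=\frac1{2d^2N},\qquad k=g\lceil2d^3N\rceil,\qquad p=\frac{3k}n .$$

The hypothesis forces $n\ge400$, so $d\ge6$ and $24d^2\le k\le3gd^3N$. Since $n=\rho N^2$, it also gives $n\ge11\alpha k^2$. Hence $p\le1/(12d^2)$. Moreover $p\ge2N/n=2(2d^2\lambda_*)^g$, so Lemma 3 applies.

*The objectives.* Choose a set $O$ of size $k$ uniformly at random. Given $O$, draw each round's objective independently as follows.

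1. Take $(r,\lambda)=(g,\lambda_*)$ with probability $1-w$, and otherwise draw $(r,\lambda)$ from $\mathcal M$.
2. Mark each item of $O$ independently with probability $\lambda$, and give marked items weight $\max(\epsilon,1/r)$.
3. Give each item outside $O$ weight 1 independently with probability $p$.

All other weights are zero, and $F(X)$ is the total weight of $X$. Non-zero weights lie between $\max(\epsilon,1/g)$ and 1, as required. For now we allow $F(V)<1$, in which case the loss is $n$.

Since $(r-1)\epsilon<1$, it takes exactly $r$ marked items to reach weight 1. Lemma 3 therefore gives

$$\Pr[X\text{ is not a cover}]=(1-p)^{|X|}\quad\text{whenever }|X\cap O|\le d. \tag{11}$$

*The comparator.* Split $O$ into $g$ equal groups. When $\lambda=\lambda_*$, a given group has no marked item with probability at most $e^{-d}$. So $O$ fails to be a cover with probability at most $w+ge^{-d}\le w+p$. A permutation that lists $O$ first thus has expected loss at most

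$$k+(w+p)/p=k+12d^2+1\le2k .$$

*The learner.* Fix its random bits, so that the sequence of observed losses determines all its plays. Call such a sequence *quiet* if, in every round, the prefix whose length is the loss contains at most $d$ items of $O$. Since $k>d$, all losses in a quiet sequence are less than $n$.

Compare with a *null* model, in which every item independently has weight 1 with probability $p$ and weight 0 otherwise. For $i<n$, the probability of loss $i$ is the probability that the first $i-1$ items are not a cover, minus the probability that the first $i$ are not. By (11), for each $O$, every quiet sequence has the same probability in the two models.

In the null model the plays and losses are independent of $O$. Each loss is distributed as $\min(G,n)$, where $G$ is geometric with mean $1/p$. Since $\mathbb E\binom G{d+1}=(1-p)^d/p^{d+1}$, a given round violates quietness with probability at most

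$$\mathbb E\binom G{d+1}\Big(\frac kn\Big)^{d+1}\le3^{-(d+1)}\le\frac1{nT}.$$

The total loss never exceeds $nT$, so sequences that are not quiet contribute at most $T$ to its expectation in the null model. Also $(1-p)^n\le e^{-3k}\le p$, so $\mathbb E\min(G,n)\ge1/p-1$. The learner's expected total loss on our objectives is therefore at least $T(1/p-2)$.

*Restoring coverage.* Replace any objective with $F(V)<1$ by the one in which all weights are 1. This does not raise the comparator's loss. A replacement occurs with probability at most $(1-p)^{n/2}\le1/(nT)$ per round, so the learner's expected total loss changes by at most $T$. We conclude that

$$\mathbb E[R_\alpha]\ge T\Big(\frac n{3k}-3-2\alpha k\Big)\ge T\Big(\frac{5\alpha k}3-3\Big)\ge T .$$

This holds on average over the objectives and the learner's random bits, so it holds for some fixed sequence of objectives. $\square$

For example, $\epsilon=0.99$ and $g=2$ give a lower bound of $\Omega(n^{1/3}/\ln^6nT)$ using only the weights $0$, $0.99$ and $1$. With prefix values, the algorithm of [1] achieves a factor below 9 on the same objectives.

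For $g>\ln n$, we may apply Theorem 3 with $\lfloor\ln n\rfloor$ in place of $g$, which changes $\rho$ by at most a constant factor. Theorems 2 and 3 therefore determine the best factor at polynomial horizons, up to powers of $\ln n$, for all $\epsilon$ and $g$.

### 5.2 Repeated Active Learning

Suppose each round has one true hypothesis and $g$ false ones. Each item is a test that eliminates some of the false hypotheses, and $F(X)$ is the fraction of them eliminated by $X$. This is the version space objective of [1], with $\epsilon=1/g$.

**Theorem 4.** *For $2\le g\le\ln n$ and $\epsilon=1/g$, Theorem 3 also holds with version space objectives on $g+1$ hypotheses in place of additive objectives.*

*Proof.* Items that had weight 1 in step 3, or in the replacement objective, now eliminate all false hypotheses. In step 2 we require $\lambda\le1/r$ and split the false hypotheses into $r$ non-empty groups. Each test in $O$ independently eliminates one group, each with probability $\lambda$, or eliminates nothing. The choice $(g,\lambda_*)$ is allowed because $g\le d$.

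Redefine $b_{r,\lambda}(i)$ as the probability that $i$ such tests eliminate all $r$ groups. Inclusion-exclusion gives

$$c\cdot b_{r,\lambda}=\sum_{s=1}^r(-1)^{s-1}\binom rs\phi(s\lambda).$$

We check the proof of Lemma 3 for these vectors. The case $r=1$ is unchanged. For $r=g$, the expression is, up to sign, a $g$th finite difference of $\phi$. Its absolute value is at most $\lambda^g\max_{[0,1]}|\phi^{(g)}|$, so (9) holds.

The case $r=2$ gives $\psi(z/2)\ge\psi(z)-M/z$ on $(0,1]$, which replaces the bound on $\psi'$. If $\psi(z)=H$, halve $z$ until it is at most $\lambda_0$. The value of $\psi$ falls by at most $2M/\lambda_0$ in total, so (10) holds.

Lemma 3 and (11) therefore remain true. For the choice $(g,\lambda_*)$, the set $O$ fails to be a cover with probability at most $g(1-\lambda_*)^k\le ge^{-d}$. The rest of the proof of Theorem 3 is unchanged. $\square$

## 6 Open Problems

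Our bounds on $\alpha$ differ by polylogarithmic factors, and we have not optimized the constants or the power of $n$ in the regret. For equal gains, we do not know whether loss-only feedback can match the constant 4 of [1]. We also do not know whether the running time of Algorithm 2 can be made polynomial with an exponent independent of $g$.

## References

[1] A. Guillory and J. Bilmes. Online submodular set cover, ranking, and repeated active learning. In *NIPS*, 2011.

[2] Y. Azar and I. Gamzu. Ranking with submodular valuations. In *SODA*, 2011.

[3] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[5] R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, and A. Badanidiyuru. Online learning via offline greedy algorithms: Applications in market design and optimization. In *EC*, 2021.

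[6] G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. In *ICML*, 2023.

[7] D. Fotakis, T. Lianeas, G. Piliouras, and S. Skoulakis. Efficient online learning of optimal rankings: Dimensionality reduction via gradient descent. In *NeurIPS*, 2020.

[8] E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. In *ICML*, 2022.

[9] N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, 2010.

[10] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.

[11] U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 29(3), 2001.

[12] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

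[13] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[14] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.

[15] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

[16] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
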